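\documentclass{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise,noabbrev]{cleveref}

\crefname{equation}{}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tV}{\widetilde V}
\newcommand{\tO}{\widetilde O}

\title{The Dynamic Regret of Discounted LinUCB:\\ Exact Rate and a Minimax-Optimal Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discounted LinUCB is a standard algorithm for linear bandits whose parameter drifts along a path of length $P$. It was first claimed to attain the minimax dynamic regret $\tO(d^{2/3}P^{1/3}T^{2/3})$. After a gap was found in the proof, only the rate $P^{1/4}T^{3/4}$ could be established, and it remained open whether the analysis or the algorithm is responsible. We show that it is the algorithm. With its original tuning, it suffers regret $\Omega(T/\log T)$ on five fixed arms with $P=1$. No discount factor and no enlargement of the confidence radius improves on the exponent $3/4$: for large $T$, the best tuning with radius of order at least $\sqrt d$ has worst-case regret $\widetilde\Theta(d^{5/8}P^{1/4}T^{3/4})$. Sliding windows have the same exponent. Restarts, in contrast, have exponent $2/3$ on fixed action sets and $3/4$ on changing ones. Finally, we show that the false step of the original proof is true on average over the played actions. This gives a deterministic, recursive modification of discounted LinUCB that attains $\tO(d^{2/3}P^{1/3}T^{2/3}+d\sqrt T)$ with high probability, for adaptively chosen action sets and parameters.
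\end{abstract}

\section{Introduction}\label{Sec:Intro}

A learner in a drifting environment has to forget. In linear bandits, the usual approach is to run an optimistic algorithm on a least-squares estimator that uses a sliding window \citep{CSZ19}, exponential discounting \citep{RVC19}, or periodic restarts \citep{ZZJZ21}. Discounting needs no stored data and has been carried over to generalized linear bandits, Gaussian-process bandits and reinforcement learning. All three algorithms were first reported to have dynamic regret of order $P^{1/3}T^{2/3}$, where $P$ is the path length of the parameter. This is the minimax rate.

The analysis of the discounted algorithm has a noise part and a drift part, and both contain errors. \citet{Wu26} disproved the time-uniform inequality used for the noise and repaired it at a logarithmic cost. \citet{ZZJZ21} disproved a matrix inequality used for the drift, which affects all three algorithms. Their repair gives only $P^{1/4}T^{3/4}$, and they asked whether this loss comes from the analysis or from the algorithm. Both counterexamples concern intermediate steps, so neither decides whether the original regret bounds are true.

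This paper answers that question for all three algorithms. The answers, shown in \cref{Tab:rates}, differ. Discounting and sliding windows are polynomially suboptimal even on a small fixed action set, where the learner chooses all of its own data. Restarts are optimal in $P$ and $T$ on fixed action sets, but not on changing ones. We then give a layered version of discounted LinUCB that has the originally claimed guarantee, including its dependence on $d$.

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Algorithm & Fixed action set & Changing action sets & Theorems\\
\midrule
Discounted LinUCB & $P^{1/4}T^{3/4}$ & $P^{1/4}T^{3/4}$ & \ref{Thm:lower}, \ref{Thm:upper}\\
Sliding-window LinUCB & $P^{1/4}T^{3/4}$ & $P^{1/4}T^{3/4}$ & \ref{Thm:others}, \ref{Thm:upper}\\
Restarted LinUCB & $P^{1/3}T^{2/3}$ & $P^{1/4}T^{3/4}$ & \ref{Thm:others}, \ref{Thm:upper}, \ref{Thm:restart}\\
Layered discounted LinUCB (new) & $P^{1/3}T^{2/3}$ & $P^{1/3}T^{2/3}$ & \ref{Thm:layered}\\
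\bottomrule
\end{tabular}
\caption{Worst-case dynamic regret under the best admissible tuning (defined in \cref{Sec:background}), up to logarithmic factors, for fixed $d\ge4$ and $1\le P\le T$.}
\label{Tab:rates}
\end{table}

\paragraph{Relation to prior work.}
The best previous bound for discounted LinUCB is $\tO(d^{3/4}P^{1/4}T^{3/4})$ \citep{WZZ26}. We know of no earlier lower bound for these three algorithms beyond the minimax bound of \citet{CSZ19}. Other methods do attain the exponent $2/3$, on fixed action sets \citep{WL21,CSZ22} and, with dimension factor $d^{5/6}$, on changing ones \citep{HYZZ26}. \Cref{Sec:Impact} compares these results with ours and credits the techniques we borrow.

\paragraph{Organization.}
\Cref{Sec:background} introduces the model, the algorithms and the claimed bound. \Cref{Sec:Counter} gives the counterexample and the lower bounds. \Cref{Sec:Upper} proves matching upper bounds for the unmodified algorithms. \Cref{Sec:Repair} examines the invalid step and derives the corrected algorithm. \Cref{Sec:Impact} discusses scope and consequences.

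\section{Background and the Claimed Regret Bound}\label{Sec:background}

\paragraph{Drifting linear bandits.}
Fix a horizon $T\ge2$. In round $t$, the learner chooses $X_t$ from a finite subset $\X_t$ of the unit ball of $\R^d$ and observes $Y_t=X_t^\top\theta_t+\eta_t$. Here $\X_t$, $\theta_t$ and $X_t$ are $\mathcal F_{t-1}$-measurable, and $\eta_t$ is $\mathcal F_t$-measurable and conditionally $1$-sub-Gaussian. We assume $\|\theta_t\|_2\le1$ and $\sum_{t<T}\|\theta_{t+1}-\theta_t\|_2\le P$. The dynamic regret is
\[
R_T\triangleq\sum_{t=1}^T\Big(\max_{x\in\X_t}x^\top\theta_t-X_t^\top\theta_t\Big).
\]
In all our lower bounds, the sequence $(\X_t,\theta_t)$ is deterministic. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\paragraph{Estimation with forgetting.}
For $s<t$, consider three choices of weights, each with a memory length $H$:
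\begin{itemize}
\item \emph{Discounting:} $w_{t,s}=\gamma^{t-1-s}$, where $0<\gamma<1$ and $H=1/(1-\gamma)$.
\item \emph{Sliding window:} $w_{t,s}=\mathbf 1\{s\ge t-H\}$.
\item \emph{Restarts:} $w_{t,s}=\mathbf 1\{\lceil s/H\rceil=\lceil t/H\rceil\}$.
\end{itemize}
Define
\[
V_t\triangleq\lambda I_d+\sum_{s<t}w_{t,s}X_sX_s^\top,\qquad
\tV_t\triangleq\lambda I_d+\sum_{s<t}w_{t,s}^2X_sX_s^\top,\qquad
\hth_t\triangleq V_t^{-1}\sum_{s<t}w_{t,s}X_sY_s.
\]
LinUCB plays any maximizer over $\X_t$ of the index
\begin{equation}\label{Eq:index}
U_t(x)\triangleq x^\top\hth_t+\beta_t\|x\|_{Q_t},\qquad Q_t=V_t^{-1}\tV_tV_t^{-1}\quad\text{or}\quad Q_t=V_t^{-1}.
\end{equation}
With discounting, the first choice is D-LinUCB \citep{RVC19} and the second is LB-WeightUCB \citep{WZZ26}. All our results cover both. For windows and restarts the two choices coincide.

We call a tuning \emph{admissible with radius $\beta$} if $\lambda\ge1$, $\beta\ge\sqrt\lambda$, and $\beta\le\beta_t\le2\beta$ for all $t$. For discounting, the last condition is required only for $t>T/2$. The memory $H$ is unrestricted. The condition $\beta\ge\sqrt\lambda$ says that the radius covers the regularization bias. For $\lambda\ge1$ and large $T$, the radii of \citet{RVC19} and \citet{WZZ26} are admissible, with or without the correction of \citet{Wu26}.

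Throughout, let $\ell\triangleq\log(100T^2)$ and $L\triangleq\lceil H\ell\rceil$. All three schemes satisfy
\begin{equation}\label{Eq:weights}
\sum_{s<t}w_{t,s}\le H,\qquad \sum_{s<t-L}w_{t,s}\le\frac1{100T}\qquad(t\le T).
\end{equation}
For discounting, the second sum is at most $He^{-\ell}$, and it is empty if $H>T$. We also use $\gamma^H\ge1/4$ for $H\ge2$.

\paragraph{Noise.}
Let $S_t\triangleq\sum_{s<t}w_{t,s}\eta_sX_s$ and $r\triangleq\sqrt{2\log(T^2/\delta)+d\log(1+T)}$. For a fixed $t$ and $\lambda\ge1$, Theorem~1 of \citet{APS11}, applied to the predictable vectors $w_{t,s}X_s$, gives $\|S_t\|_{\tV_t^{-1}}\le r$ with probability at least $1-\delta/T^2$. Following \citet{Wu26}, we obtain uniformity in time from a union bound:
\begin{equation}\label{Eq:noise}
\mathbb P\big(\exists t\le T:\|S_t\|_{\tV_t^{-1}}>r\big)\le\delta/T.
\end{equation}

\paragraph{The claimed bound.}
Theorem~2 and Corollary~1 of \citet{RVC19} assert that, with high probability, D-LinUCB satisfies
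\begin{equation}\label{Eq:claim}
R_T=\tO\big(dT/\sqrt H+HP\big),\quad\text{and hence}\quad R_T=\tO\big(d^{2/3}P^{1/3}T^{2/3}\big)\ \text{ for }H=(dT/P)^{2/3}.
\end{equation}

\paragraph{Why the claimed bound fails.}
Suppose that a signed sum of a few arms equals $\epsilon$ times another arm $a_\star$. Least squares can then infer the value of $a_\star$ without playing it, and it trusts this inference once $\epsilon\gg\beta/\sqrt H$. A drift of order $\epsilon$ during the last $H$ rounds changes the inferred value by a constant. If this hides the best arm, a drift of about $\beta/\sqrt H$ causes regret of order $H$. The term $HP$ in \cref{Eq:claim} then becomes $H^{3/2}P/\beta$.

\section{A Counterexample to \cref{Eq:claim} and Lower Bounds for Every Tuning}\label{Sec:Counter}

We first realize this mechanism on five fixed arms. We then combine it with two simple instances to cover every discount factor, and finally treat windows and restarts.

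\subsection{A five-armed counterexample}

For a small $\epsilon>0$, consider the following arms in $\R^4$:
\begin{equation}\label{Eq:arms}
a_z\triangleq\tfrac12(1,z_1,z_2,\epsilon z_1z_2),\quad z\in\{\pm1\}^2,\qquad
a_\star\triangleq(0,0,0,1)=\frac1{2\epsilon}\sum_zz_1z_2\,a_z.
\end{equation}
If all four arms $a_z$ were played often in the recent past and paid nearly the same amount, the learner is confident that $a_\star$ is worth about zero. The difficulty is that the environment cannot force these plays. It has to induce them, for many memory lengths, with very little drift.

We let the four arms take turns as the favourite. The favourite pays a baseline amount and the others pay slightly less. The baseline falls a little at each turn, so the new favourite always looks good enough to be played. The learner therefore sees each arm mostly while it pays the baseline. This continues even after the true value of $a_\star$ is raised to $1/2$.

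\begin{proposition}\label{Prop:trap}
There is a universal constant $C_0\ge2$ with the following property. Let $d\ge4$ and $P\ge1$, and consider discounted LinUCB with an admissible tuning such that $C_0\beta^2\ell^3\le H\le T/(C_0\ell)$. There are five fixed arms and a deterministic parameter path of length at most $P$ for which
\[
R_T\ge c\min\Big\{T,\ \frac{PH^{3/2}}{\beta\sqrt\ell}\Big\}
\qquad\text{on the event}\quad
\mathcal E\triangleq\big\{\|S_t\|_{\tV_t^{-1}}\le\beta/2\text{ for all }t\le T\big\}.
\]
\end{proposition}

The proof is in \cref{App:trap}. The event $\mathcal E$ is certain when there is no noise. By \cref{Eq:noise}, it has probability at least $1-\delta$ for $\sigma$-sub-Gaussian noise with $\sigma\le\beta/(2r)$.

\begin{corollary}[The claimed bound is false]\label{Cor:false}
Let $d=4$ and $P=\lambda=1$, and fix $\delta$. Run D-LinUCB with the discount factor and radius of \citet{RVC19}. For all large $T$, there is an instance with five fixed arms on which $R_T\ge cT/\log T$. This holds surely without noise, and with probability at least $1-\delta$ for Gaussian noise of sufficiently small constant variance.
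\end{corollary}

\begin{proof}
Here $H=(4T)^{2/3}$, and both $\beta$ and $r$ are of order $\sqrt{\log T}$. Apply \cref{Prop:trap}.
\end{proof}

\subsection{A lower bound for every discount factor}

A shorter memory or a larger radius weakens the counterexample, but either change increases the cost of exploration.

\begin{theorem}[Lower bound for discounting]\label{Thm:lower}
Let $d\ge4$ and $P\ge1$. For every $\gamma\in(0,1)$ and every admissible tuning with radius $\beta$, there is a noiseless instance with at most $d+1$ fixed arms and path length at most $P$ on which discounted LinUCB has
\[
R_T\ge c\min\Big\{\frac{T}{\sqrt d\,\ell^2},\ \ d^{3/8}\sqrt{\beta/\ell}\;P^{1/4}T^{3/4}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Short memory.} Take the arms $0,e_1,\dots,e_d$ and the constant parameter $-G(1,\dots,1)$, where $G=\min\{d^{-1/2},\frac\beta2\sqrt{d/L}\}$. Fix $t>T/2$. Some $e_i$ was played at most $L/d$ times in the last $L$ rounds. Let $N$ and $\widetilde N$ be the sums of $w_{t,s}$ and $w_{t,s}^2$ over all its plays. Cauchy--Schwarz and \cref{Eq:weights} give
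\[
GN\le G\sqrt{\widetilde NL/d}+\tfrac1{100}<\beta\sqrt{\lambda+\widetilde N},
\qquad\text{so}\qquad
U_t(e_i)\ge\frac{-GN+\beta\sqrt{\lambda+\widetilde N}}{\lambda+N}>0=U_t(0).
\]
The optimal arm $0$ is thus never played after time $T/2$, and
\begin{equation}\label{Eq:short}
R_T\ge c\min\big\{T/\sqrt d,\ \beta T\sqrt{d/(H\ell)}\big\}.
\end{equation}
This proves the theorem when $H<C_0\beta^2\ell^3$. Assume the opposite from now on.

\emph{Long memory.} Take the arms $\pm e_1$, and change the parameter from $e_1/2$ to $-e_1/2$ after round $\lceil T/2\rceil$. The two bonuses are equal, so the learner follows the sign of $\sum_sw_{t,s}e_1^\top\theta_s$. Let $q=\lfloor\min\{H,T\}/2\rfloor$. While fewer than $q/4$ rounds have passed since the change, each of the last $q$ rounds before it has weight at least $\gamma^H\ge1/4$, so the wrong arm is played. Hence $R_T\ge q/4$, which proves the theorem when $H>T/(C_0\ell)$.

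\emph{Intermediate memory.} In the remaining range, both \cref{Eq:short} and \cref{Prop:trap} apply. Use the instance with the larger regret and the inequality $\max\{A,B\}\ge A^{3/4}B^{1/4}$, with $A=\beta T\sqrt{d/(H\ell)}$ and $B=PH^{3/2}/(\beta\sqrt\ell)$. The powers of $H$ cancel.
\end{proof}

\subsection{Sliding windows and restarts}

\begin{theorem}\label{Thm:others}
Let $d\ge2$ and $1\le P\le T$. For every $H$ and every admissible tuning, there is a noiseless instance of path length at most $P$ with $R_T\ge cP^{1/4}T^{3/4}$ in each of the following cases:
\begin{enumerate}
\item[(a)] sliding-window LinUCB on a fixed set of at most three arms;
\item[(b)] restarted LinUCB on changing action sets of at most two arms.
\end{enumerate}
\end{theorem}

The proof is in \cref{App:others}. \Cref{Thm:restart} below shows that changing action sets are necessary in part~(b).

\section{What the Optimistic Argument Does Give}\label{Sec:Upper}

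\subsection{Two elementary estimates}

If the past plays of an arm $a$ have total weight $N$, then $V_t\succeq Naa^\top$ and so $\|a\|_{V_t^{-1}}\le N^{-1/2}$. We use this fact without further comment. Note also that $V_t^{-1}\tV_tV_t^{-1}\preceq Q_t\preceq V_t^{-1}$.

\begin{lemma}\label{Lem:pert}
Fix $t\le T$ and $\lambda\ge1$. Suppose that $\|\vartheta\|_2\le1$ and that $\zeta_s\in[-2,2]$ satisfy
\[
\sum_{s<t}w_{t,s}X_sX_s^\top(\theta_s-\vartheta)=\sum_{s<t}w_{t,s}\zeta_sX_s.
\]
Then, for all $x\in\R^d$,
\[
|x^\top(\hth_t-\vartheta)|\le\|x\|_{Q_t}\bigg(\sqrt\lambda\|\vartheta\|_2+\|S_t\|_{\tV_t^{-1}}+\frac1{50}+\Big(\sum_{t-L\le s<t}\zeta_s^2\Big)^{1/2}\bigg).
\]
\end{lemma}

\begin{proof}
We have $V_t(\hth_t-\vartheta)=-\lambda\vartheta+S_t+\sum_sw_{t,s}\zeta_sX_s$, and $|x^\top V_t^{-1}g|\le\|x\|_{Q_t}\|g\|_{\tV_t^{-1}}$ for every $g$. Since $\tV_t\succeq\lambda I_d$, the first term has $\tV_t^{-1}$-norm at most $\sqrt\lambda\|\vartheta\|_2$. By \cref{Eq:weights}, the terms with $s<t-L$ contribute at most $1/50$. For the remaining terms, Cauchy--Schwarz gives $|\sum_sw_{t,s}\zeta_sX_s^\top y|\le(\sum_s\zeta_s^2)^{1/2}\|y\|_{\tV_t}$ for all $y$.
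\end{proof}

The second estimate is the standard elliptical potential bound.

\begin{lemma}\label{Lem:pot}
Let $\lambda=1$ and $2\le H\le T$. For each of the three schemes, $\sum_{t\le T}\|X_t\|_{V_t^{-1}}^2\le Cd\ell T/H$. For restarts, the sum over one block is at most $2d\ell$.
\end{lemma}

\begin{proof}
We use $\det(V+xx^\top)=\det(V)(1+\|x\|_{V^{-1}}^2)$, the bound $\log\det V_t\le d\ell$, and $u\le2\log(1+u)$ on $[0,1]$. Telescoping over a restart block gives $2d\ell$. The window matrix dominates the restart matrix, so the same bound applies to it. For discounting, $V_{t+1}\succeq\gamma(V_t+X_tX_t^\top)$, and telescoping gives $2d\ell+2dT\log(1/\gamma)$.
\end{proof}

\subsection{The exact rate of discounted LinUCB}

Write $p_t\triangleq\sum_{s=\max\{1,t-L\}}^{t-1}\|\theta_{s+1}-\theta_s\|_2$ for the recent drift. Then $\sum_tp_t\le LP$.

\begin{theorem}\label{Thm:upper}
Let $\lambda=1$, $\beta_t=\beta=2r+4$ and $2\le H\le T$. For each of the three schemes, with probability at least $1-\delta$,
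\[
R_T\le C\Big(\beta T\sqrt{d\ell/H}+P(H\ell)^{3/2}/\beta\Big).
\]
\end{theorem}

\begin{proof}
Work outside the event in \cref{Eq:noise}. Apply \cref{Lem:pert} with $\vartheta=\theta_t$ and $\zeta_s=X_s^\top(\theta_s-\theta_t)$. This gives $|x^\top(\hth_t-\theta_t)|\le(\beta/2+p_t\sqrt L)\|x\|_{Q_t}$. If $p_t\sqrt L\le\beta/2$, the index is optimistic and the regret of round $t$ is at most $2\beta\|X_t\|_{V_t^{-1}}$. Cauchy--Schwarz and \cref{Lem:pot} bound the sum of these terms. There are at most $2L^{3/2}P/\beta$ other rounds, and each costs at most $2$.
\end{proof}

\begin{corollary}[Exact rate]\label{Cor:exact}
Let $d\ge4$, $P\ge1$ and $T\ge d^{9/2}P$. The worst-case expected regret of discounted LinUCB, minimized over $\gamma$ and over admissible tunings with $\beta\ge\sqrt d/2$, is
\[
\widetilde\Theta\big(d^{5/8}P^{1/4}T^{3/4}\big).
\]
This holds both for fixed and for changing action sets.
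\end{corollary}

\begin{proof}
The condition on $T$ gives $d^{5/8}P^{1/4}T^{3/4}\le T/\sqrt d$, so the lower bound follows from \cref{Thm:lower}. For the upper bound, take $H=d^{3/4}\sqrt{T/P}$ and $\delta=1/T$ in \cref{Thm:upper}.
\end{proof}

\subsection{Restarts attain the optimal exponent on a fixed action set}

Early in a block, the drift is too small to destroy optimism, so the learner plays good arms. Later, optimism may fail. However, the average of the arms played so far is always well estimated, and on a fixed action set it remains a valid benchmark.

\begin{theorem}\label{Thm:restart}
Suppose that $\X_t=\X$ for all $t$. Let $\lambda=1$, $\beta_t=\beta=2r+4$ and $2\le H\le T$. With probability at least $1-\delta$, restarted LinUCB satisfies
\[
R_T\le C\big(\beta T\sqrt{d\ell/H}+\sqrt d\,\ell HP\big).
\]
Taking $H$ to be the integer in $[2,T]$ closest to $(\sqrt d\,T/P)^{2/3}$ gives $R_T=\tO(d^{5/6}P^{1/3}T^{2/3}+d\sqrt T)$.
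\end{theorem}

\begin{proof}
Work outside the event in \cref{Eq:noise}. Number the rounds of one block $1,\dots,n$, where $n\le H$, and let $p$ be its path length. Put
\[
g_t=\max_{x\in\X}x^\top\theta_1-X_t^\top\theta_1,\qquad \bar g_t=\frac1t\sum_{s\le t}g_s,\qquad\omega_t=\|X_t\|_{V_t^{-1}}.
\]
The regret of the block is at most $n(\bar g_n+2p)$. By \cref{Lem:pert},
\begin{equation}\label{Eq:block}
|x^\top(\hth_t-\theta_1)|\le\big(\beta/2+p\sqrt{t-1}\big)\|x\|_{V_t^{-1}}\qquad\text{for all }x\in\R^d.
\end{equation}
Let $\tau$ be the last $t\le n$ with $p\sqrt{t-1}\le\beta/2$. For $t\le\tau$, optimism gives $g_t\le2\beta\omega_t$. Hence $\bar g_\tau\le2\beta\sqrt{2d\ell/\tau}$ by \cref{Lem:pot}. If $\tau=n$, this gives $n\bar g_n\le2\beta\sqrt{2d\ell H}$.

If $\tau<n$, then $\beta<2p\sqrt\tau$ and so $\bar g_\tau\le4p\sqrt{2d\ell}$. For $t>\tau$, let $\bar x$ be the mean of $X_1,\dots,X_{t-1}$. Since $V_t\succeq(t-1)\bar x\bar x^\top$, we have $\|\bar x\|_{V_t^{-1}}\le(t-1)^{-1/2}$. Moreover, $\bar x$ lies in the convex hull of $\X$. Therefore \cref{Eq:block} and $\beta<2p\sqrt{t-1}$ give
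\[
\bar x^\top\theta_1-2p\le\bar x^\top\hth_t\le U_t(X_t)\le X_t^\top\theta_1+4p\sqrt t\,\omega_t.
\]
That is, $g_t\le\bar g_{t-1}+2p+4p\sqrt t\,\omega_t$. Since $\bar g_t-\bar g_{t-1}=(g_t-\bar g_{t-1})/t$,
\[
\bar g_n\le\bar g_\tau+\sum_{t=\tau+1}^n\Big(\frac{2p}t+\frac{4p\,\omega_t}{\sqrt t}\Big)\le Cp\sqrt d\,\ell,
\]
by Cauchy--Schwarz and \cref{Lem:pot}. Summing over the at most $2T/H$ blocks completes the proof.
\end{proof}

\section{Where the Drift Argument Fails and How to Repair It}\label{Sec:Repair}

In this section we use discounting with $\lambda=1$ and $2\le H\le T$. For an interval $I$ of rounds, let
\[
A_{t,I}\triangleq\sum_{s\in I,\ s<t}w_{t,s}X_sX_s^\top.
\]
With $t'=\max\{1,t-L\}$, summation by parts writes the bias caused by recent drift as
\begin{equation}\label{Eq:abel}
x^\top V_t^{-1}\sum_{s=t'}^{t-1}w_{t,s}X_sX_s^\top(\theta_s-\theta_t)
=\sum_{u=t'}^{t-1}\big(A_{t,[t',u]}V_t^{-1}x\big)^\top(\theta_u-\theta_{u+1}).
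\end{equation}
The original analyses treat $A_{t,I}V_t^{-1}$ as a contraction, which would bound \cref{Eq:abel} by $p_t$. Its eigenvalues do lie in $[0,1]$, but it is not symmetric and its norm can be large \citep{ZZJZ21}. By \cref{Thm:lower}, no other proof can recover \cref{Eq:claim}, so the algorithm has to change.

\subsection{The contraction holds on average}

Let $m\triangleq\lceil\log_2T\rceil+1$. Let $\mathcal D$ consist of the dyadic intervals $\{(i-1)2^k+1,\dots,i2^k\}$ with $i\ge1$ and $0\le k<m$. Each round lies in $m$ of them. Each interval in $[1,T]$ is a disjoint union of at most $2m$ of them. Define the \emph{drift sensitivity}
\[
\Gamma_t(x)\triangleq\sum_{I\in\mathcal D}\|A_{t,I}V_t^{-1}x\|_2^2=x^\top V_t^{-1}\Big(\sum_{I\in\mathcal D}A_{t,I}^2\Big)V_t^{-1}x.
\]
The learner can compute this quantity. By Cauchy--Schwarz, $\|A_{t,[t',u]}V_t^{-1}x\|_2\le\sqrt{2m\Gamma_t(x)}$. Insert this into \cref{Eq:abel}, and treat the regularization, the noise and the rounds before $t-L$ as in \cref{Lem:pert}. This gives
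\begin{equation}\label{Eq:sens}
|x^\top(\hth_t-\theta_t)|\le\big(\|S_t\|_{\tV_t^{-1}}+2\big)\|x\|_{V_t^{-1}}+\sqrt{2m\Gamma_t(x)}\;p_t.
\end{equation}
The sensitivity can be large for a given $x$. On the actions actually played, it is small on average, with no dependence on $d$ or $H$.

\begin{proposition}\label{Prop:avg}
For any $X_1,\dots,X_T$ in the unit ball, $\sum_{t\le T}\Gamma_t(X_t)\le9m\sum_{t\le T}\|X_t\|_2^2$.
\end{proposition}

\begin{proof}
Let $y_1,\dots,y_T$ be arbitrary real numbers. Put $b_t=\sum_{s<t}w_{t,s}y_sX_s$, $\phi_t=V_t^{-1}b_t$ and $\widehat y_t=X_t^\top\phi_t$. Let $\Phi_t=\max_\theta\{2b_t^\top\theta-\|\theta\|_{V_t}^2\}$, so that $\Phi_t\ge0$ and $\Phi_1=0$. Since $b_{t+1}=\gamma b_t+y_tX_t$ and $V_{t+1}\succeq\gamma V_t+X_tX_t^\top$,
\[
\Phi_{t+1}\le\gamma\Phi_t+y_t^2-\min_\theta\big\{\gamma\|\theta-\phi_t\|_{V_t}^2+(y_t-X_t^\top\theta)^2\big\}.
\]
Because $\gamma\ge1/2$ and $|X_t^\top(\theta-\phi_t)|\le\|\theta-\phi_t\|_{V_t}$, the minimum is at least
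\[
\min_{e\in\R}\big\{e^2/2+(y_t-\widehat y_t-e)^2\big\}=(y_t-\widehat y_t)^2/3.
\]
Telescoping gives $\sum_t(y_t-\widehat y_t)^2\le3\sum_ty_t^2$. Hence $\sum_t\widehat y_t^2\le(1+\sqrt3)^2\sum_ty_t^2\le9\sum_ty_t^2$.

Now fix $I\in\mathcal D$ and a coordinate $i$, and take $y_s=\mathbf 1\{s\in I\}X_s^\top e_i$. Then $\widehat y_t$ is the $i$-th coordinate of $A_{t,I}V_t^{-1}X_t$. Summing over $i$ gives
\[
\sum_t\|A_{t,I}V_t^{-1}X_t\|_2^2\le9\sum_{s\in I,\ s\le T}\|X_s\|_2^2.
\]
It remains to sum over $I\in\mathcal D$.
\end{proof}

\subsection{Layered discounted LinUCB}

Optimism requires a bound for every arm, including those that are never played. \Cref{Prop:avg} implies that at most half of the played actions are sensitive. We therefore keep a second estimator that sees only those actions, then a third for the actions that are sensitive for the second, and so on.

Formally, the algorithm maintains sets of rounds $\Psi^1\supseteq\Psi^2\supseteq\cdots$, which are initially empty. Layer $j$ computes $V_t^j$, $\hth_t^j$ and $\Gamma_t^j$ as above, with $X_s$ replaced by $X_s\mathbf 1\{s\in\Psi^j\}$. Round $t$ proceeds as follows.
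\begin{enumerate}
\item For each $x\in\X_t$, let $j_t(x)$ be the smallest $j$ with $\Gamma_t^j(x)\le18m$. It exists because an empty layer has $\Gamma_t^j=0$.
\item Play an arm $X_t$ that maximizes $x^\top\hth_t^j+(r+2)\|x\|_{(V_t^j)^{-1}}$, where $j=j_t(x)$.
\item Add round $t$ to $\Psi^1,\dots,\Psi^{j_t(X_t)}$.
\end{enumerate}

\begin{theorem}[Minimax-optimal correction]\label{Thm:layered}
At most $m$ layers are ever nonempty. With probability at least $1-\delta$, for all $t\le T$ and all $x\in\R^d$,
\begin{equation}\label{Eq:conf}
|x^\top(\hth_t^j-\theta_t)|\le(r+2)\|x\|_{(V_t^j)^{-1}}+6m\,p_t,\qquad j=j_t(x).
\end{equation}
On the same event, $R_T\le C\big(r\ell T\sqrt{d/H}+\ell^2HP\big)$. Taking $H$ to be the point of $[2,T]$ closest to $(dT/P)^{2/3}$ gives
\[
R_T=\tO\big(d^{2/3}P^{1/3}T^{2/3}+d\sqrt T\big).
\]
\end{theorem}

\begin{proof}
Every $t\in\Psi^{j+1}$ belongs to $\Psi^j$ and satisfies $\Gamma_t^j(X_t)>18m$. \Cref{Prop:avg}, applied to the sequence $X_t\mathbf 1\{t\in\Psi^j\}$, gives $18m|\Psi^{j+1}|\le9m|\Psi^j|$ at the end of the run. Thus $|\Psi^{m+1}|\le T2^{-m}<1$.

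Whether $t\in\Psi^j$ is decided before $\eta_t$ is drawn. Hence \cref{Eq:noise} applies to each layer. A union bound over the $m\le T$ layers and \cref{Eq:sens} give \cref{Eq:conf}.

Apply \cref{Eq:conf} to $X_t$ and to an optimal arm. By the choice of $X_t$, the regret of round $t$ is at most $2(r+2)\omega_t+12mp_t$, where $\omega_t=\|X_t\|_{(V_t^j)^{-1}}$ and $j=j_t(X_t)$. Round $t$ is added to this layer. So \cref{Lem:pot}, applied to each layer, gives $\sum_t\omega_t^2\le Cmd\ell T/H$. The regret bound follows from Cauchy--Schwarz, $\sum_tp_t\le LP$ and $m\le C\ell$.
\end{proof}

The algorithm stores no past observations. Besides its least-squares statistics, each layer keeps the $m$ matrices $A_{t,I}$ whose intervals contain the current round. It also keeps the sum of $A_{t,I}^2$ over completed intervals, which is discounted by $\gamma^2$ in each round. The memory is $O(d^2\log^2T)$, and a round takes $O(d^3\log^2T+|\X_t|d^2\log T)$ arithmetic operations.

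\section{Related Work and Downstream Consequences}\label{Sec:Impact}

\subsection{Scope of the results}

The lower bounds are worst-case statements. Their instances depend on the tuning, and their constants are far from optimized. They assume $P\ge1$ and an admissible tuning, and they do not cover randomized indices such as those of \citet{KT20}. The tuned upper bounds assume that $P$ is known. We do not determine the exact power of $d$ for windows or restarts.

\subsection{Consequences for existing analyses}

\paragraph{\citet{RVC19} and \citet{Wu26}.}
\citet{Wu26} points out that a false concentration inequality need not change the polynomial order of a regret bound. For D-LinUCB, the noise correction is indeed only logarithmic. The stated regret bound is nevertheless false by \cref{Cor:false}, and the same proof applies with the corrected radius.

\paragraph{\citet{CSZ19,CSZ22}.}
The journal version proves the rate $P^{1/3}T^{2/3}$ for sliding windows under an orthogonality condition on the arms. \Cref{Thm:others}(a) shows that this condition cannot simply be dropped, even for three arms in the plane.

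\paragraph{\citet{ZZJZ21}.}
This paper studies restarts on a fixed action set. Its revision replaced the rate $P^{1/3}T^{2/3}$ by $P^{1/4}T^{3/4}$. \Cref{Thm:restart} restores the original exponents, with only a mild enlargement of the radius.

\paragraph{\citet{WZZ26}.}
Their bound for LB-WeightUCB is tight in $P$ and $T$, while its factor $d^{3/4}$ improves to $d^{5/8}$ after retuning. More generally, any method for a larger model class that reduces to \cref{Eq:index} on linear bandits, with discounting and an admissible tuning, inherits \cref{Thm:lower}.

\subsection{Other algorithms and borrowed ideas}

On fixed action sets, \citet{WL21} obtain $\tO(dP^{1/3}T^{2/3})$ without knowing $P$, and \citet[Remark~4]{CSZ22} obtain the optimal exponents by restarting an adversarial algorithm. On changing action sets, \citet{HYZZ26} obtain expected regret $\tO(d^{5/6}P^{1/3}T^{2/3}+d\sqrt T)$ for known $P$ and an oblivious parameter path, using a randomized aggregation of base learners. They also give a bound for $K$ arms and a fully oblivious environment, which is better when $\log K$ is small. For general action sets, \cref{Thm:layered} has the optimal factor $d^{2/3}$, holds with high probability, and allows an adaptive parameter path.

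\citet{LSW20} observed that misspecification can defeat unmodified LinUCB when action sets change, and that inflating the radius protects against it. \Cref{Thm:others}(b) adapts the first idea to drift, and \cref{Lem:pert} is a weighted form of the estimate behind the second. The first half of the proof of \cref{Prop:avg} is a discounted version of the energy bounds for recursive least squares of \citet{HK01}. The dyadic decomposition is the one used in the Rademacher--Menshov inequality. Layered estimators go back to \citet{Auer02} and \citet{CLRS11}, who sort rounds by confidence width and eliminate arms. Our layers sort rounds by drift sensitivity and eliminate no arms.

{\small
\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Auer(2002)]{Auer02}
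P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.

\bibitem[Cheung et~al.(2019)]{CSZ19}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Learning to optimize under non-stationarity. \emph{AISTATS}, 2019.

\bibitem[Cheung et~al.(2022)]{CSZ22}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu. Hedging the drift: Learning to optimize under nonstationarity. \emph{Management Science}, 2022.

\bibitem[Chu et~al.(2011)]{CLRS11}
W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.

\bibitem[Hassibi and Kailath(2001)]{HK01}
B.~Hassibi and T.~Kailath. $H^\infty$ bounds for least-squares estimators. \emph{IEEE Transactions on Automatic Control}, 2001.

\bibitem[Hu et~al.(2026)]{HYZZ26}
Z.~Hu, Y.~Yao, J.~Zhang, and Z.~Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.

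\bibitem[Kim and Tewari(2020)]{KT20}
B.~Kim and A.~Tewari. Randomized exploration for non-stationary stochastic linear bandits. \emph{UAI}, 2020.

\bibitem[Lattimore et~al.(2020)]{LSW20}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Russac et~al.(2019)]{RVC19}
Y.~Russac, C.~Vernade, and O.~Capp\'e. Weighted linear bandits for non-stationary environments. \emph{NeurIPS}, 2019. arXiv:1909.09146.

\bibitem[Wang et~al.(2026)]{WZZ26}
J.~Wang, P.~Zhao, and Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026. Conference version in \emph{AISTATS}, 2023.

\bibitem[Wei and Luo(2021)]{WL21}
C.-Y. Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. \emph{COLT}, 2021.

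\bibitem[Wu(2026)]{Wu26}
Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: Limits and corrections. arXiv:2608.19643, 2026.

\bibitem[Zhao et~al.(2021)]{ZZJZ21}
P.~Zhao, L.~Zhang, Y.~Jiang, and Z.-H. Zhou. A simple approach for non-stationary linear bandits. arXiv:2103.05324, 2021. Corrected version of the \emph{AISTATS} 2020 paper.

\end{thebibliography}
}

\appendix

\section{Proofs for \cref{Sec:Counter}}

\subsection{Proof of \cref{Prop:trap}}\label{App:trap}

\paragraph{Construction.}
Use the arms \cref{Eq:arms}, padded with zeros if $d>4$. Set
\[
\kappa=4^{-21},\quad D=\frac{4\beta}{\kappa\sqrt H},\quad\rho=\frac{2D}\kappa,\quad\epsilon=4000\rho\sqrt\ell,\quad M=\lceil4H\rceil,\quad n=\Big\lfloor\frac1{20\epsilon}\Big\rfloor.
\]
Thus $\epsilon$ is a universal constant times $\beta\sqrt{\ell/H}$. Choose $C_0$ so large that the assumption on $H$ implies
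\[
\epsilon\le1/(200\ell),\qquad H\ge10^6\beta^2,\qquad T\ge36H\ell.
\]
Then $n\ge9\ell$, and the baselines $F_k\triangleq1/10-kD$ lie in $[1/20,1/10]$ for $0\le k\le n$. Note that $\gamma^M\le e^{-4}$ and $\gamma^{4M}\ge4^{-20}$.

An \emph{episode} consists of phases $0,1,\dots,n$. Phase $0$ lasts $2L$ rounds and has parameter $(1/5,0,0,0)$, so every $a_z$ has mean $F_0$ and $a_\star$ has mean $0$. Each phase $k\ge1$ lasts $M$ rounds and has a favourite $z^k$, which runs cyclically through $\{\pm1\}^2$. Its parameter is
\[
\big(2F_k-4h_k-\epsilon z_1^kz_2^kv_k,\ 2h_kz_1^k,\ 2h_kz_2^k,\ v_k\big),\qquad v_k=\tfrac12\mathbf 1\{k\ge5\},\quad h_k=\frac D4+\frac{\epsilon v_k}2.
\]
This vector has norm at most $1$. Direct substitution shows that the mean rewards in phase $k$ satisfy
\begin{equation}\label{Eq:means}
a_\star^\top\theta=v_k,\qquad a_{z^k}^\top\theta=F_k,\qquad F_k-D-2\epsilon v_k\le a_z^\top\theta\le F_k-D/2\quad(z\ne z^k).
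\end{equation}
Keep the parameter at $(1/5,0,0,0)$ through round $\lfloor T/2\rfloor$. Then run $J=\lfloor(P+1)/2\rfloor\ge P/3$ episodes, stopping at round $T$ if necessary. Freeze the parameter afterwards.

The first three coordinates are always within distance $4.5\epsilon$ of $(2F_k,0,0)$. They therefore move by at most $9\epsilon+2D\le10\epsilon$ at each of the $n$ phase changes. The fourth coordinate moves once, by $1/2$. So an episode has path length at most $1$, and returning to its starting point costs at most $1$. The total is at most $2J-1\le P$.

\paragraph{Invariants.}
Work on $\mathcal E$ and fix an episode starting in round $t_0$. The history before $t_0$ may be arbitrary. At the start of round $t$, let $N_z$ and $N_\star$ be the total weights $w_{t,s}$ of the plays of $a_z$ and $a_\star$ in rounds $t_0\le s<t$. Let $\mu_z$ be the weighted average of the means $a_z^\top\theta_s$ over these plays of $a_z$, with $\mu_z=F_0$ if $N_z=0$. During phase $k$, put $\xi_z\triangleq N_z(\mu_z-F_k)$. One round acts on it by
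\begin{equation}\label{Eq:xi}
\xi_z\ \longmapsto\ \gamma\xi_z+\mathbf 1\{X_t=a_z\}(a_z^\top\theta_t-F_k).
\end{equation}
No $a_z$ has mean above $F_j$ in phase $j$. For $j<k$, the rounds of phases $0,\dots,j$ have total weight at most $He^{-4(k-1-j)}$. Hence, at all times in phase $k$,
\begin{equation}\label{Eq:xi-up}
\xi_z\le D\sum_{j=0}^{k-1}He^{-4(k-1-j)}\le2DH.
\end{equation}
We prove the following statements by induction on time. The first three hold at the start of every round of phase $k$, and also just after its last round.
\begin{enumerate}
\item[(I1)] $F_k-D\le\mu_z\le F_k+\rho$ for all $z$, and $\mu_{z^k}\ge F_k$ if $k\ge1$.
\item[(I2)] $\xi_z\ge-4\beta\sqrt H$ for all $z$.
\item[(I3)] If $k\ge5$, then $N_z\ge\kappa H$ for all $z$.
\item[(I4)] In a round $t\ge t_0+L$, the arm $a_\star$ is played only if $N_\star\le10^4\beta^2$ and $k\le4$.
\end{enumerate}
In phase $0$ we have $\mu_z=F_0$, so (I1)--(I3) hold there.

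\paragraph{Step 1: The index and (I4).}
Let $t\ge t_0+L$. Assume (I1)--(I3) at the start of round $t$ and (I4) for earlier rounds. Define
\[
\vartheta=\frac12\sum_z\mu_z\,\big(1,\ z_1,\ z_2,\ z_1z_2/\epsilon\big),\qquad\text{so that}\qquad a_z^\top\vartheta=\mu_z\ \text{ for all }z.
\]
By (I1), $|\vartheta_4|\le2\rho/\epsilon=1/(2000\sqrt\ell)$ and $\|\vartheta\|_2\le1/5+6\rho+|\vartheta_4|\le1/4$.

We apply \cref{Lem:pert} to $\vartheta$. The plays of $a_z$ in this episode contribute $N_z(\mu_z-a_z^\top\vartheta)a_z=0$ to the sum in its hypothesis, so we take $\zeta_s=0$ for them. By (I4), all earlier plays of $a_\star$ in this episode had mean $0$, so they have $\zeta_s=-\vartheta_4$. For $s<t_0$ we take $\zeta_s=X_s^\top(\theta_s-\vartheta)$. These rounds all precede $t-L$.

In phase $0$, $\vartheta_4=0$. In later phases, (I4) applies to each of the last $L$ rounds. Suppose that a stretch of at most $H$ of these rounds contains $q$ plays of $a_\star$. At the last of them, $(q-1)/4\le N_\star\le10^4\beta^2$, so $q\le5\cdot10^4\beta^2$. The last $L$ rounds split into at most $3\ell$ such stretches, and thus contain at most $(400\beta)^2\ell$ plays of $a_\star$. In every phase, therefore, $(\sum_{t-L\le s<t}\zeta_s^2)^{1/2}\le\beta/5$.

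The bracket in \cref{Lem:pert} is at most $\beta/4+\beta/2+1/50+\beta/5\le\beta$. Since $\beta\le\beta_t\le2\beta$,
\begin{equation}\label{Eq:sandwich}
x^\top\vartheta\le U_t(x)\le x^\top\vartheta+3\beta\|x\|_{V_t^{-1}}\qquad\text{for all }x.
\end{equation}
If $a_\star$ is played, then $\vartheta_4+3\beta\|a_\star\|_{V_t^{-1}}\ge\mu_z\ge1/20-D$. This forces $\|a_\star\|_{V_t^{-1}}\ge1/(100\beta)$, and hence $N_\star\le10^4\beta^2$. If $k\ge5$, then \cref{Eq:arms} and (I3) give
\[
\|a_\star\|_{V_t^{-1}}\le\frac1{2\epsilon}\sum_z\|a_z\|_{V_t^{-1}}\le\frac2{\epsilon\sqrt{\kappa H}}<\frac1{100\beta},
\]
so $a_\star$ is not played. This proves (I4) for round $t$.

\paragraph{Step 2: (I1) and (I2).}
At the start of phase $k\ge1$, (I1) for the previous phase gives $\mu_z\ge F_{k-1}-D=F_k$. So $\xi_z\ge0$ for all $z$. By \cref{Eq:means,Eq:xi}, the favourite keeps $\mu_{z^k}\ge F_k$ throughout the phase.

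By \cref{Eq:sandwich}, another arm $a_z$ with $N_z>0$ is played only if $\mu_z+3\beta/\sqrt{N_z}\ge F_k$. Hence it is played only when $\xi_z\ge-3\beta\sqrt H$, which also holds if $N_z=0$. The added term in \cref{Eq:xi} is at least $-1$, so (I2) is preserved.

If $k\le4$, all means of the arms $a_z$ so far in the episode lie in $[F_k-D,F_k+4D]$, which gives (I1). If $k\ge5$, then (I3) holds throughout the phase by Step~3 for the four preceding phases. Dividing (I2) and \cref{Eq:xi-up} by $N_z\ge\kappa H$ gives $-D\le\mu_z-F_k\le\rho$, which is (I1).

\paragraph{Step 3: (I3).}
Consider the end of a phase $k\ge1$. Let $N_z'$ be the part of $N_z$ that comes from this phase. For $z\ne z^k$, iterate \cref{Eq:xi} and use \cref{Eq:means}, \cref{Eq:xi-up} and (I2):
\[
-4\beta\sqrt H\le\xi_z\le2e^{-4}DH-\frac D2N_z',\qquad\text{so}\qquad N_z'\le(4e^{-4}+2\kappa)H\le\frac H{10}.
\]
By (I4), the plays of $a_\star$ in this phase have weight at most $10^4\beta^2+1\le H/10$. The whole phase has weight $H(1-\gamma^M)\ge0.98H$. The favourite therefore has $N_{z^k}\ge H/2$. During the next four phases its weight stays at least $\gamma^{4M}H/2\ge\kappa H$. Every $z$ is the favourite once in any four consecutive phases, so (I3) follows. This completes the induction.

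\paragraph{The regret.}
By (I4) and \cref{Eq:means}, every round of a phase $k\ge5$ has regret at least $2/5$. Phases $0$ to $4$ of an episode last $B=2L+4M\le9H\ell$ rounds, and the remaining phases last $(n-4)M\ge B$ rounds. The episodes occupy
\[
T'=\min\big\{J(2L+nM),\ \lceil T/2\rceil\big\}\ge2B
\]
rounds, and at least a third of these lie in phases $k\ge5$. Hence $R_T\ge2T'/15\ge c\min\{T,PH/\epsilon\}$, which is the claimed bound. \qed

\subsection{Proof of \cref{Thm:others}}\label{App:others}

For either scheme, first take the arms $0,e_1$ and the constant parameter $-Ge_1$, where $G=\min\{1,\beta/\sqrt H\}$. If the plays of $e_1$ have weight $N\le H$, then $GN<\beta\sqrt{\lambda+N}$, so $U_t(e_1)>0$. Thus
\begin{equation}\label{Eq:short2}
R_T=T\min\{1,\beta/\sqrt H\}.
\end{equation}
It suffices to find an instance with
\begin{equation}\label{Eq:goal}
R_T\ge c\min\{T,\ PH^{3/2}/\beta^2\},
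\end{equation}
because $(\beta T/\sqrt H)^{3/4}(PH^{3/2}/\beta^2)^{1/4}\ge P^{1/4}T^{3/4}$ and $T\ge P^{1/4}T^{3/4}$. Both main constructions use
\[
a_\pm=(\pm\tfrac12,\epsilon),\qquad a_\star=(0,-1),\qquad\theta_t=(2u_t,v_t),
\]
and we write $\hth_t=(2\widehat u,\widehat v)$.

\paragraph{Part (a): sliding windows.}
Let $\alpha>0$ be a sufficiently small universal constant. The constants in the $O(\cdot)$ terms below do not depend on $\alpha$. Set
\[
\epsilon=\alpha\sqrt{\lambda/H},\qquad\Delta=\frac{\beta^2}{\alpha^2\sqrt{\lambda H}}.
\]
We show that $R_T\ge c\min\{T,PH/\Delta\}$ on some instance. This implies \cref{Eq:goal} because $\lambda\ge1$.

Suppose first that $\Delta>\alpha$ or $H>T/12$. Take the arms $\pm e_1$, and flip the parameter between $\pm e_1/2$ every $H'=\min\{H,\lfloor T/2\rfloor\}$ rounds, for $\min\{\lfloor P\rfloor,\lfloor T/H'\rfloor-1\}$ flips. The learner follows the majority sign in its window. If $H'=H$, every flip costs at least $H/2$. Otherwise the first flip costs at least $H'/2$. So $R_T\ge c\min\{T,PH\}$, which suffices.

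Now let $\Delta\le\alpha$ and $H\le T/12$. Admissibility gives
\[
\beta/\sqrt H\le\alpha^2\Delta,\qquad\epsilon\le\alpha^3\Delta,\qquad1\le\lambda\le\alpha^6H.
\]
Let $q=\lfloor H/9\rfloor$ and $q'=H-8q$, so that $H/9\le q'\le H/8$. Use the fixed arms $a_+,a_-,a_\star$. Let $v_t=1/4$ for $t\le3H$ and $v_t=-1/4$ afterwards. Let $u_t\in\{\pm\Delta\}$ change sign every $4q$ rounds up to round
\[
T'=\min\{T,\lfloor PH/(20\Delta)\rfloor\}\ge6H,
\]
and freeze it afterwards. The path length is at most $1/2+\Delta T'/q\le P$. We show by induction that $a_\star$ is never played in $(3H,T']$. Each of these rounds then has regret at least $1/5$, as required.

Fix $t\in(H,T']$ and assume that $a_\star$ has not been played in $(3H,t)$. Let $N$ be its number of plays in the window. Apply \cref{Lem:pert} with $\vartheta=(0,1/4)$. We can take $|\zeta_s|\le2\Delta$ inside the window and $\zeta_s=0$ outside it. Since $\|a_\star\|_{V_t^{-1}}\le(\lambda+N)^{-1/2}$, we get
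\[
|\widehat v-1/4|\le3\Delta\sqrt{H/(\lambda+N)},\qquad\text{and hence}\qquad\epsilon|\widehat v|\le4\alpha\Delta.
\]
Consequently $\max_\pm U_t(a_\pm)\ge\epsilon\widehat v\ge-1/8$, while $U_t(a_\star)\le-1/4+4\Delta\sqrt{H/(\lambda+N)}$. So $a_\star$ is played only if $N\le(32\Delta)^2H$. Applying this to its last play in the window shows that $N=O(\alpha H)$ whenever $t>2H$.

Let $z_s=\pm1$ if $X_s=a_\pm$, and $z_s=0$ otherwise. With sums over the window and $Z=\sum z_s$, the normal equations read
\begin{align}
(H-N+4\lambda)\,\widehat u&=\sum|z_s|u_s+\epsilon\sum z_sv_s-\epsilon Z\widehat v,\label{Eq:ne1}\\
\big(\lambda+N+\epsilon^2(H-N)\big)\,\widehat v&=\epsilon\Big(\sum z_su_s-Z\widehat u\Big)+\epsilon^2\sum|z_s|v_s+\frac N4.\label{Eq:ne2}
\end{align}
Any $8q$ consecutive values of $u_s$ in the window sum to zero. So, for $t>2H$, \cref{Eq:ne1} gives
\[
\widehat u=\frac1H\sum_{s=t-q'}^{t-1}u_s+O(\alpha\Delta),\qquad\text{and in particular}\qquad|\widehat u|\le\Delta/8+O(\alpha\Delta).
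\]
Call $t$ \emph{steady} if $u_{t-q'}=\dots=u_t$. In a steady round, $\widehat u\operatorname{sign}(u_t)\ge\Delta/9-O(\alpha\Delta)$. The bonuses of $a_+$ and $a_-$ differ by at most $2\beta\|a_++a_-\|_{V_t^{-1}}\le4\beta\epsilon/\sqrt\lambda=O(\alpha\Delta)$. Hence $z_t\in\{0,\operatorname{sign}(u_t)\}$ in every steady round $t>2H$.

A window contains at most $3q'\le3H/8$ rounds that are not steady. For $t>3H$, it follows that $\sum z_su_s\ge\Delta(H/4-N)$. The right-hand side of \cref{Eq:ne2} is then at least
\[
\epsilon\Delta H\Big(\frac18-O(\alpha)\Big)+\frac N4\ \ge\ \frac{\beta^2}{10\alpha}+\frac N4\ >\ 17\beta^2+\frac N4\ \ge\ 4\beta\sqrt{\lambda+N}.
\]
The coefficient of $\widehat v$ in \cref{Eq:ne2} is at most $2(\lambda+N)$, so $\widehat v>2\beta/\sqrt{\lambda+N}$. Therefore $U_t(a_\star)<0<\epsilon\widehat v\le\max_\pm U_t(a_\pm)$. This completes the induction.

\paragraph{Part (b): restarts.}
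We may assume $H\le T$. We may also assume $H\ge10^4\beta^2$, since otherwise \cref{Eq:short2} is at least $T/100$. Let $q=\lfloor H/4\rfloor$, $\epsilon=5\beta/\sqrt q\le1/8$, and $v_t=-1/2$ for all $t$.

In a block, offer only $a_+$ for $q$ rounds with $u_t=\epsilon$. Then offer only $a_-$ for $q$ rounds with $u_t=-\epsilon$. All these rewards equal $\epsilon/2$. The matrix $V_t$ is now diagonal, and
\[
\widehat v=\frac{25\beta^2}{\lambda+50\beta^2}\ge\frac{25}{51},\qquad\beta_t\|a_\star\|_{V_t^{-1}}\le\frac2{\sqrt{50}}<\frac{25}{51}.
\]
For the rest of the block, offer $\{0,a_\star\}$. Since $U_t(a_\star)<0$, the learner plays $0$, and its statistics do not change. The block thus has regret at least $H/4$. It uses path length at most $8\epsilon$, including the return of $u_t$ to $\epsilon$. Repeating this for $\min\{\lfloor T/H\rfloor,\lfloor P/(8\epsilon)\rfloor\}$ blocks gives $R_T\ge c\min\{T,PH^{3/2}/\beta\}$, which implies \cref{Eq:goal}. \qed

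\end{document}
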